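# Switching depth and kink independence for maximal eigenvalue objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimality conditions of Griewank and Walther apply to compositions of smooth functions and absolute values that satisfy the Linear Independence Kink Qualification (LIKQ). We determine how far additional nonsmooth elementals can extend this framework to the largest eigenvalue of a smooth symmetric matrix function. The elementals are assumed locally Lipschitz and lexicographically smooth. We consider exact representations near a point where the eigenvalue has multiplicity $r\ge2$ and the usual transversality condition holds.

If the elementals are arbitrary positively homogeneous maps that are smooth off the origin, the least switching depth is exactly $r-1$, however many of them are used. If all elementals with at most $m$ arguments are admitted as well, it is $\Theta(1+r/\sqrt m)$. LIKQ can hold only if a single elemental already reproduces, to first order, the largest eigenvalue of a general symmetric $r\times r$ matrix. Euclidean norms suffice only for $r=2$, and no finite semialgebraic library suffices for all $r$. We also show that the depth hierarchy for compositions of Euclidean norms is strict, whereas piecewise linear functions are known to need depth at most two.

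**Keywords:** Abs-normal form, switching depth, kink qualification, eigenvalue optimization, lexicographic differentiation, superposition of functions

## 1 Introduction and assumptions

Let $\mathbb S^r$ be the Euclidean space of real symmetric matrices of order $r$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Consider the test functions

$$\varphi_r(X)=\lambda_1(X)\qquad\text{for } X\in\mathbb S^r \text{ with } \operatorname{tr}X=0. \tag{1}$$

Each is convex and has a sharp minimizer at the origin. The function $\varphi_2=(X_{11}^2+X_{12}^2)^{1/2}$ is a Euclidean norm. Cardano's formula evaluates $\varphi_3$, but it passes through operations that are not Lipschitz continuous at the minimizer, so the usual nonsmooth chain rules do not apply to it.

Griewank and Walther [10] derived optimality conditions for Level-1 objectives, which are composed of smooth functions and absolute values. They measure the nesting of the absolute values by the *switching depth*. Under LIKQ their first order test splits into one inequality per kink. Without a qualification that test is co-NP-complete, as Tian and So [15] proved. Two further classes are singled out in [10] for future work: Level-2 objectives, which may contain Euclidean norms, and spectral functions of symmetric matrices. Eigenvalue problems have an optimality theory of their own [14]. Our question is whether they can be reduced to simpler nonsmooth elementals, and if so at what depth and whether with LIKQ.

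For the maximum of $r$ numbers the answers are favorable. A binary tree gives logarithmic depth with LIKQ. If LIKQ is given up, the recent theorem of Brunck, Hertrich, Ruess, Stade and Yehudayoff [6] gives depth two, indeed for every continuous piecewise linear function. With merely continuous univariate elementals, depth two suffices for all continuous functions on a cube by Kolmogorov's theorem [11]. In the negative direction, Fawzi [8] showed that the semidefinite cone of order three has no second order cone lift, and Averkov [1] that a semidefinite cone has no lift with smaller blocks. These two results concern convex lifts. They do not cover nonconvex compositions, where kinks may cancel, and they do not address depth.

We show that, for Lipschitz and lexicographically smooth elementals, a transversal $r$-fold largest eigenvalue needs depth proportional to $r$. This remains true when the library contains all such functions of a fixed number of variables and all smooth norms in all dimensions. We find the tradeoff between depth and number of arguments up to an absolute constant, and we show that LIKQ permits no proper decomposition at all. The precise statement is Proposition 7.

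The lower bound removes nonsmooth layers by repeated directional differentiation. E and Wojtowytsch [7] observed that one layer of absolute values cannot create a curved singular set. Removing a first layer by restricting the domain is used, for networks of bounded width, by Safran [13] among others. In our setting the width is unrestricted and an elemental may stay singular on the whole set of points used. We therefore have to track how quickly it loses arguments.

The rest of this section sets up the generalized normal form. Section 2 contains the lower bound and Section 3 the matching constructions. Section 4 treats LIKQ and finite libraries. Section 5 transfers these results to general eigenvalue objectives, and Section 6 lists open questions.

### Objectives in generalized normal form

An *elemental* with $d$ arguments is a locally Lipschitz map $h:\mathbb R^d\to\mathbb R^q$ that is lexicographically smooth in the sense of Nesterov [12]. This means that the directional derivative $h'(z;\cdot)$ exists at every $z$, is again directionally differentiable everywhere, and so on. All locally Lipschitz semialgebraic maps qualify.

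We call $h$ *conical* if it is positively homogeneous of degree one and continuously differentiable on $\mathbb R^d\setminus\{0\}$. Examples are the absolute value and the $\ell_p$ norms with $1<p<\infty$. A directional derivative of a conical map is either linear or the map itself, so conical maps are elementals.

**Definition 1 (Normal form and depth).** *A normal form of $\varphi$ near $x_*\in\mathbb R^n$ is a representation*

$$z_i=F_i\big(x,h_1(z_1),\dots,h_{i-1}(z_{i-1})\big)\quad(i=1,\dots,s),\qquad \varphi(x)=f\big(x,h_1(z_1),\dots,h_s(z_s)\big), \tag{2}$$

*valid in a neighborhood of $x_*$, with elementals $h_i$ and continuously differentiable $F_i$ and $f$. Its graph has an arc $j\to i$ when $h_j(z_j)$ occurs as an argument of $F_i$. A chain is a directed path in this graph. The switching depth is the largest number of nodes on a chain.*

The number $s$ and the smooth functions are unrestricted. If all $h_i$ are absolute values, (2) is the abs-normal form of [10]. If they are Euclidean norms of any dimensions, it is a *Level-2 form*.

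### Homogeneous models and kink independence

The chain rule holds for locally Lipschitz, directionally differentiable maps. Hence $\psi=\varphi'(x_*;\cdot)$ is given by

$$w_i=Z_i\,\Delta x+\sum_{j<i}L_{ij}\,g_j(w_j),\qquad \psi(\Delta x)=a^\top\Delta x+\sum_i b_i^\top g_i(w_i), \tag{3}$$

with $g_i=h_i'(z_i(x_*);\cdot)$ and the same graph. We call any system (3) with positively homogeneous elementals $g_i$ a *model* of $\psi$.

Node $i$ is *active* if $g_i$ is nonlinear. The inactive nodes can be eliminated by substitution, which leaves a system $w=Z\Delta x+Lg(w)$ of the same shape.

**Definition 2 (LIKQ).** *The normal form satisfies LIKQ at $x_*$ if, after elimination of the inactive nodes, $Z$ has full row rank.*

For absolute values this is the qualification of [10]. The first order test of that paper extends to every library.

**Lemma 1 (Separation of the first order test).** *Assume LIKQ and eliminate the inactive nodes. Then $\psi\ge0$ if and only if there is a multiplier $\eta$ with*

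$$a+Z^\top\eta=0\qquad\text{and}\qquad (b+L^\top\eta)_i^\top g_i(w_i)\ge\eta_i^\top w_i\quad\text{for all } i \text{ and } w_i. \tag{4}$$

*Proof.* On $\ker Z$ we have $w=0$ and $\psi=a^\top\Delta x$, so the equation is necessary. When it holds,

$$\psi=\sum_i\big[(b+L^\top\eta)_i^\top g_i(w_i)-\eta_i^\top w_i\big].$$

Since $Z$ is onto, every vector $w$ is attained. Thus the sum is nonnegative exactly when each term is. $\square$

For $g_i=|\cdot|$ the inequalities are the normal growth condition $b+L^\top\eta\ge|\eta|$. In general, LIKQ reduces the test to separate tests on the single elementals.

## 2 Lower bounds on the switching depth

Put

$$m_k=\tfrac12k(k+3)=\dim\mathbb S^{k+1}-1,$$

so that $m_0=0$, $m_1=2$, $m_2=5$. The *charge* $\kappa(g)$ of a homogeneous elemental is $0$ if $g$ is linear and $1$ if $g$ is nonlinear and conical. Otherwise it is the least $k$ such that $g$ has at most $m_k$ arguments. Directional differentiation does not increase the charge. The charge of a chain is the sum over its nodes, and the charge of a model is the maximum over its chains.

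A nonlinear node is *primary* if all its ancestors are linear. Its output then has the form $G=g\circ P$, where $P$ is a linear map of the independent variables.

**Lemma 2 (Removal of one unit of charge).** *Let $\psi$ have a model of charge $c\ge1$. Suppose that at a point $X_0$ the output $G=g\circ P$ of each primary node satisfies*

$$G'(X_0;\cdot)=C+\tilde g\circ\tilde P \tag{5}$$

*with linear maps $C,\tilde P$ and a homogeneous elemental $\tilde g$ such that $\kappa(\tilde g)<\kappa(g)$. Then $\psi'(X_0;\cdot)$ has a model of charge at most $c-1$.*

*Proof.* Differentiate the model at $X_0$. Replace each formerly primary node by $\tilde g\circ\tilde P$, and absorb the term $C$ into $a$ and the matrices $Z_j$ of its successors. This adds no arc and raises no charge.

Consider a chain whose charge was positive, and its first nonlinear node in the old model. If that node was primary, the chain has lost at least one unit. Otherwise the node had a nonlinear ancestor. The part of the chain starting at the node could then be prolonged backwards to a chain of larger charge, so its charge was already at most $c-1$. $\square$

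### Differentiation at rank one matrices

We apply Lemma 2 at $X_0=-vv^\top$. The tangent space to the set of these matrices is

$$\mathcal T_v=\{vu^\top+uv^\top: u\in\mathbb R^r\}.$$

The next lemma is a variant of a familiar principle. For stratifiable functions, compare the projection formula in [4].

**Lemma 3 (Tangential additivity).** *Let $G:\mathbb S^r\to\mathbb R^q$ be Lipschitz and directionally differentiable. For almost every $v$, the map $H=G'(-vv^\top;\cdot)$ satisfies*

$$H(Y+T)=H(Y)+H(T)\qquad\text{for all } Y\in\mathbb S^r,\ T\in\mathcal T_v.$$

*Proof.* Write $X(v)=-vv^\top$ and fix $Y$. The continuous functions

$$\delta_j(v)=j\,[G(X(v)+Y/j)-G(X(v))]$$

converge pointwise to $\delta(v)=G'(X(v);Y)$. By Egorov's theorem, almost all of $\mathbb R^r$ is covered by countably many compact sets $E$ on which the convergence is uniform. On each of them $\delta$ is continuous.

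Let $v\in E$ be a point of Lebesgue density one of $E$, and let $T=X'(v)u$. There are $v_j\in E$ with $v_j=v+u/j+o(1/j)$. Then $X(v_j)=X(v)+T/j+o(1/j)$, and Lipschitz continuity gives

$$j\,[G(X(v)+(Y+T)/j)-G(X(v))]=\delta_j(v_j)+j\,[G(X(v_j))-G(X(v))]+o(1).$$

In the limit, $H(Y+T)=H(Y)+H(T)$. For almost every $v$ this holds simultaneously for a countable dense set of $Y$, and hence for all $Y$. $\square$

The following estimate tells us how many arguments are lost. Its proof uses a perturbation argument known from the theory of locally linearly dependent operators [5].

**Lemma 4 (Spaces of quadratic forms).** *Let $\mathcal Q\subset\mathbb S^r$ be a nonzero subspace and $t=\max_v\dim\mathcal Qv$. For almost every $v$, the space $\mathcal Q_v=\{Q\in\mathcal Q:Qv=0\}$ satisfies*

$$\dim\mathcal Q_v=\dim\mathcal Q-t\le\tfrac12t(t-1).$$

*Proof.* Outside a proper algebraic set we have $\dim\mathcal Qv=t$ and $\mathcal Qv\not\subset v^\perp$. Fix such a $v$. The equality is clear.

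Choose $Q_1,\dots,Q_t\in\mathcal Q$ such that the $Q_iv$ form a basis of $\mathcal Qv$. Let $Q\in\mathcal Q_v$, $u\in\mathbb R^r$ and $\varepsilon\ne0$. The $t+1$ vectors

$$Q_1(v+\varepsilon u),\ \dots,\ Q_t(v+\varepsilon u),\ Qu=\varepsilon^{-1}Q(v+\varepsilon u)$$

lie in $\mathcal Q(v+\varepsilon u)$ and are therefore dependent. Letting $\varepsilon\to0$ shows that $Qu\in\mathcal Qv$. By symmetry also $v^\top Qu=0$. Thus every $Q\in\mathcal Q_v$ has its range in the space $\mathcal Qv\cap v^\perp$ of dimension $t-1$. The symmetric matrices with this property form a space of dimension $t(t-1)/2$. $\square$

**Proposition 1 (Charge of the largest eigenvalue).** *Every model of $\lambda_1$ on $\mathbb S^r$ has charge at least $r-1$.*

*Proof.* We use induction on $r$, the case $r=1$ being trivial. For $r\ge2$ the function is nonlinear, so the model has charge $c\ge1$. We claim that each primary node $G=g\circ P$ satisfies (5) at $X_0=-vv^\top$ for almost every $v$. This is obvious if $P=0$, so assume $P\neq0$.

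Suppose $g$ is conical. The matrices $vv^\top$ span $\mathbb S^r$, so $PX_0\ne0$ for almost every $v$. Then $G'(X_0;\cdot)$ is linear and we take $\tilde g=0$.

Otherwise $g$ has at most $m_k$ arguments, where $k=\kappa(g)\ge1$. The space $\mathcal Q=(\ker P)^\perp$ has dimension at most $m_k$. Take $v$ as in Lemmas 3 and 4. The map $H=G'(X_0;\cdot)$ is invariant under translations in $\ker P$. Therefore $H(Y+T)=H(Y)+H(T)$ for all $Y$ and all $T\in\ker P+\mathcal T_v$. In particular $H$ is linear on this subspace, whose orthogonal complement is $\mathcal Q_v$. So (5) holds with $\tilde P$ the orthogonal projection onto $\mathcal Q_v$ and $\tilde g$ the restriction of $H$ to $\mathcal Q_v$, provided the charge has dropped. By Lemma 4,

$$\dim\mathcal Q_v\le\begin{cases} m_k-(k+1)=m_{k-1}&\text{if } t\ge k+1,\\[2pt] k(k-1)/2\le m_{k-1}&\text{if } t\le k.\end{cases}$$

Hence $\kappa(\tilde g)\le k-1$, which proves the claim.

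Choose one $v\ne0$ that works for all primary nodes. By Lemma 2, $\lambda_1'(X_0;\cdot)$ has a model of charge at most $c-1$. Let the columns of $U$ be an orthonormal basis of $v^\perp$. For $Y\in\mathbb S^{r-1}$ and $\varepsilon>0$,

$$\lambda_1(X_0+\varepsilon UYU^\top)=\max\{-\|v\|^2,\ \varepsilon\lambda_1(Y)\}.$$

Thus $\lambda_1'(X_0;UYU^\top)=\lambda_1(Y)$, and we have a model of $\lambda_1$ on $\mathbb S^{r-1}$. By induction $c-1\ge r-2$. $\square$

### Superposition of Euclidean norms

The same argument shows that the collapse to depth two in [6] has no analogue at Level 2. Define $\psi_\nu:\mathbb R^{2\nu-1}\to\mathbb R$ by $\psi_1=|\cdot|$ and

$$\psi_\nu(u,w)=\psi_{\nu-1}(w-\Gamma(u)),\qquad \Gamma_l(u)=(u_1^2+l\,u_2^2)^{1/2},\quad l=1,\dots,2\nu-3,$$

where $u\in\mathbb R^2$. This is a Level-2 form of depth $\nu$.

**Proposition 2 (Strict hierarchy at Level 2).** *Every normal form of $\psi_\nu$ near the origin with conical elementals has depth at least $\nu$.*

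*Proof.* Since $\psi_\nu'(0;\cdot)=\psi_\nu$, it suffices to show that every conical model of $\psi_\nu$ has charge at least $\nu$. All $\psi_\nu$ are nonlinear, which settles $\nu=1$.

Let $\nu\ge2$. The functions $u_1,u_2,\Gamma_1,\Gamma_2,\dots$ are linearly independent. Indeed, the first two are odd, the others are even, and the Taylor coefficients $\binom{1/2}{j}l^j$ of $\Gamma_l(1,\cdot)$ form a scaled Vandermonde matrix. These functions are analytic on the connected set $\mathbb R^2\setminus\{0\}$. So for almost every $u$, the point $X_0=(u,\Gamma(u))$ lies in the kernel of no nonzero $P$ that belongs to a primary node.

Lemma 2 now applies with $\tilde g=0$ and produces a conical model of smaller charge. Since $\psi_\nu'(X_0;(0,\Delta w))=\psi_{\nu-1}(\Delta w)$, the assertion follows by induction. $\square$

## 3 Matching constructions

We begin with the standard smooth reduction of an eigenvalue cluster. In this section smooth means $C^\infty$.

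**Lemma 5 (Local deflation).** *Let $\lambda_1(B_0)$ have multiplicity at most $p$, and let $Q_0$ consist of orthonormal eigenvectors for the $p$ largest eigenvalues of the symmetric matrix $B_0$. Near $B_0$ there is a smooth map $Q=Q(B)$ with*

$$Q(B_0)=Q_0,\qquad Q^\top Q=I_p,\qquad \lambda_1(Q^\top BQ)=\lambda_1(B).$$

*If the multiplicity equals $p$, then*

$$\lambda_1'(B_0;W)=\lambda_1(Q_0^\top WQ_0). \tag{6}$$

*Proof.* The spectral projector $\Pi(B)$ for the eigenvalues close to $\lambda_1(B_0)$ is a contour integral of the resolvent and hence smooth. Split $Q_0=[Q_1,Q_2]$ so that $Q_1$ spans the range of $\Pi(B_0)$. Orthonormalize the columns of $[\Pi(B)Q_1,(I-\Pi(B))Q_2]$. Their span contains the range of $\Pi(B)$ and thus a leading eigenvector of $B$. This gives the first assertion.

If the multiplicity is $p$, then $B_0Q_0=\lambda_1(B_0)Q_0$. Together with $Q^\top Q=I$ this shows that $Q^\top BQ$ has at $B_0$ the value $\lambda_1(B_0)I$ and the derivative $W\mapsto Q_0^\top WQ_0$. Formula (6) follows. $\square$

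**Lemma 6 (Gluing).** *Let $\theta$ be a real function on a bounded set $\mathcal K\subset\mathbb R^d$. Suppose each point of the closure $\overline{\mathcal K}$ has an open neighborhood $O$ and a smooth map $Y:O\to\mathbb S^p$ with $\theta=\lambda_1\circ Y$ on $O\cap\mathcal K$. Then there are finitely many smooth, compactly supported maps $Y_j:\mathbb R^d\to\mathbb S^p$ with $\theta=\sum_j\lambda_1\circ Y_j$ on $\mathcal K$.*

*Proof.* Multiply the local maps by a finite smooth partition of unity on $\overline{\mathcal K}$, and use $\lambda_1(\chi Y)=\chi\lambda_1(Y)$ for $\chi\ge0$. $\square$

**Proposition 3 (Conical model).** *The function $\lambda_1$ on $\mathbb S^r$ has a model of depth at most $r-1$ with conical elementals.*

*Proof.* For $r=1$ the function is linear. For $r\ge2$ let $\mathcal K$ be the unit sphere of the traceless matrices. On $\mathcal K$ the largest eigenvalue has multiplicity at most $r-1$. Lemmas 5 and 6 give maps $Y_j$ with values in $\mathbb S^{r-1}$ and $\lambda_1=\sum_j\lambda_1\circ Y_j$ on $\mathcal K$. The maps $D_j(X)=\|X\|Y_j(X/\|X\|)$, with $D_j(0)=0$, are conical, and

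$$\lambda_1(X)=\tfrac1r\operatorname{tr}X+\sum_j\lambda_1\Big(D_j\big(X-\tfrac1r(\operatorname{tr}X)I\big)\Big).$$

Induction on $r$ completes the proof. $\square$

### Deflating several eigenvalues at once

We now remove $k$ eigenvalues in three layers. The difficulty is that their distances from $\lambda_1$ may have $k$ different orders of magnitude, while a conical map normalizes by only one scale. We overcome it with a scaled resolvent, which stays bounded and can be recovered from small principal submatrices.

Let $1\le k<r$, and write $X_K$ for the principal submatrix on the index set $K$. The first lemma is an instance of the maximal volume principle [9].

**Lemma 7 (Small Schur complement).** *Let all principal submatrices of order $k+1$ of $M\in\mathbb S^r$ be positive definite. Let each of those of order $k$ have an eigenvalue at most $\beta$. Then there is a set $J$ with $|J|=k-1$ such that the Schur complement $S$ of $M_J$ in $M$ has spectral norm at most $rk\beta$.*

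*Proof.* Choose $J$ to maximize $\det M_J$, the empty determinant being $1$. For $i\notin J$ and $K=J\cup\{i\}$,

$$\frac1\beta\le\operatorname{tr}M_K^{-1}=\sum_{l\in K}\frac{\det M_{K\setminus\{l\}}}{\det M_K}\le k\,\frac{\det M_J}{\det M_K}=\frac{k}{S_{ii}}.$$

The principal $2\times2$ blocks of $S$ are Schur complements in positive definite matrices. Hence $|S_{ij}|\le(S_{ii}S_{jj})^{1/2}\le k\beta$. $\square$

With $K_0=\{1,\dots,k+1\}$ define

$$\tau=\lambda_1(X_{K_0}),\qquad \rho=\sum_{|K|=k+1}\big(\lambda_1(X_K)-\lambda_2(X_K)\big),\qquad \gamma=\lambda_1(X)-\lambda_{r-k+1}(X).$$

**Lemma 8 (Gap estimate).** *There is a constant $C=C(r,k)\ge1$ such that for all $X\in\mathbb S^r$*

$$\lambda_{r-k+1}(X)\le\tau\le\lambda_1(X)\qquad\text{and}\qquad \rho/C\le\gamma\le C\rho.$$

*Proof.* For $|K|=k+1$, interlacing gives

$$\lambda_{r-k+1}(X)\le\lambda_2(X_K)\le\lambda_1(X_K)\le\lambda_1(X).$$

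This proves the bounds on $\tau$ and $\rho\le\binom r{k+1}\gamma$.

If two such sets $K,K'$ share $k$ indices, then $\lambda_2(X_{K'})\le\lambda_1(X_{K\cap K'})\le\lambda_1(X_K)$. So $\lambda_1(X_{K'})-\lambda_1(X_K)$ is at most the term of $\rho$ that belongs to $K'$. Summing along a path of distinct sets between $K_0$ and $K$, in either direction, gives $|\lambda_1(X_K)-\tau|\le\rho$. Consequently every principal submatrix of order $k$ has largest eigenvalue at least $\tau-2\rho$.

For $\varepsilon>0$, Lemma 7 therefore applies to $M=(\tau+\rho+\varepsilon)I-X$ with $\beta=3\rho+\varepsilon$. The matrix $M-(0\oplus S)$ is positive semidefinite of rank $k-1$. By Weyl's inequality the $r-k+1$ smallest eigenvalues of $M$ lie in $[-rk\beta,rk\beta]$. Their spread is $\gamma$. Letting $\varepsilon\to0$ yields $\gamma\le6rk\rho$. $\square$

**Proposition 4 (Model with larger elementals).** *For $r\ge2$ and $k\ge1$, the function $\lambda_1$ on $\mathbb S^r$ has a model of depth at most $3\lceil(r-1)/k\rceil-2$ in which each elemental is conical, or is semialgebraic with at most $m_k+2$ arguments.*

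*Proof.* If $r\le k+1$, the single elemental $\lambda_1$ will do. Let $r\ge k+2$. By induction it suffices to compute in three layers a number $\mu$ and finitely many matrices $D_j\in\mathbb S^{r-k}$ with

$$\lambda_1(X)=\mu+\sum_j\lambda_1(D_j). \tag{7}$$

*First layer.* Compute $\lambda_1(X_K)$ and $\lambda_2(X_K)$ for all $|K|=k+1$. These elementals have $m_k+1$ arguments. The numbers $\rho$ and $\mu=\tau+(C+1)\rho$ are linear in their outputs. Lemma 8 gives $\mu I-X\succeq\rho I$. If $\rho=0$, it also gives $\lambda_1(X)=\mu$.

If $\rho>0$, the eigenvalues $\alpha_1\le\dots\le\alpha_r$ of $M=(\mu I-X)/\rho$ satisfy

$$1\le\alpha_1,\qquad \alpha_1+1/C\le\alpha_{r-k+1}\le2C+1, \tag{8}$$

and $\lambda_1(X)=\mu-\rho\,\alpha_1(M)$.

*Second layer.* Consider $R(\rho,B)=\rho^2B^{-1}$ on the convex set of pairs with $\rho>0$, $B\in\mathbb S^{k+1}$ and $B\succeq\rho I$. Its partial derivatives are $2\rho B^{-1}$ and $\Delta B\mapsto-\rho^2B^{-1}\Delta B\,B^{-1}$, which are bounded there. Hence $R$ extends Lipschitz continuously to the closure of this set, a convex cone. Composing with the metric projection onto that cone gives a homogeneous semialgebraic elemental with $m_k+2$ arguments.

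Compute $R(\rho,\mu I-X_K)$ for all $|K|=k+1$. For $\rho>0$ the combined output is $\rho\,y(M)$, where

$$y(M)=\big((M_K)^{-1}\big)_{|K|=k+1}.$$

*Third layer.* Let $\mathcal K$ be the set of all $y(M)$ with $M\in\mathbb S^r$ satisfying (8). It is bounded because $M\succeq I$. The map $y$ is injective, so $\theta(y(M))=-\alpha_1(M)$ defines a function on $\mathcal K$. We verify the hypothesis of Lemma 6 with $p=r-k$.

Let $y_*=\lim_l y(M^{(l)})$, where all $M^{(l)}$ satisfy (8). By interlacing, Lemma 7 applies to them with $\beta=2C+1$. After passing to a subsequence, the set $J$ is the same for all $l$ and the inverses of the $M^{(l)}$ converge to a matrix $B_*$. The Schur complements satisfy

$$I\preceq S^{(l)}\preceq rk\beta I, \tag{9}$$

where the lower bound holds because $S^{-1}$ is a principal submatrix of $M^{-1}\preceq I$.

For any $M\succ0$, put $W=(M_J)^{-1}M_{J,J^c}$. Then

$$M^{-1}=\begin{bmatrix}(M_J)^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}-W\\ I\end{bmatrix}S^{-1}\begin{bmatrix}-W\\ I\end{bmatrix}^\top. \tag{10}$$

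For $K=J\cup\{i,j\}$ the same formula gives $(M_K)^{-1}$, with $W$ replaced by its columns $i,j$ and $S$ by $S_{\{i,j\}}$. So after inverting the trailing $2\times2$ block of $(M_K)^{-1}$, we obtain $S_{\{i,j\}}$, these two columns of $W$, and $(M_J)^{-1}$ by additions and multiplications.

Fix one such $K$ for each quantity needed in (10). This defines a rational map $\Psi$ with values in $\mathbb S^r$ such that $\Psi(y(M))=M^{-1}$ for all $M\succ0$. It inverts only the trailing blocks and the assembled matrix $S$. By (9) these remain nonsingular at $y_*$. Thus $\Psi$ is smooth near $y_*$, and $\Psi(y_*)=B_*$.

By (8) we have $\lambda_1(B_*)>\lambda_{r-k+1}(B_*)>0$. Apply Lemma 5 at $B_*$ with $p=r-k$, and write $Q=Q(\Psi(y))$. Near $y_*$ the matrix $Q^\top\Psi(y)Q$ is positive definite, so

$$Y(y)=-\big(Q^\top\Psi(y)Q\big)^{-1}$$

is smooth. For $y=y(M)\in\mathcal K$ near $y_*$ it satisfies $\lambda_1(Y(y))=-1/\lambda_1(M^{-1})=\theta(y)$, as required.

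Lemma 6 now supplies compactly supported maps $Y_j$. Put $D_j(\rho,\xi)=\rho Y_j(\xi/\rho)$ for $\rho>0$ and $D_j(\rho,\xi)=0$ for $\rho\le0$. These maps vanish near every point $(0,\xi)$ with $\xi\neq0$, so they are conical. Applying them to $\rho$ and the output $\xi$ of the second layer gives (7), both for $\rho>0$ and for $\rho=0$. $\square$

## 4 Kink independence and finite libraries

The next two obstructions hold at every depth.

### Indecomposability under LIKQ

**Lemma 9 (Rigidity).** *Let $\mathcal W\subset\mathbb S^r$ be a subspace that properly contains $\mathbb RI$. Suppose every coset of $\mathcal W$ contains a matrix $Y$ with*

$$\lambda_1(Y+W)=\lambda_1(Y)+\lambda_1(W)\qquad\text{for all } W\in\mathcal W. \tag{11}$$

*Then $\mathcal W=\mathbb S^r$.*

*Proof.* Let $\mathcal Y$ be the semialgebraic set of solutions of (11) with $\lambda_1(Y)=0$. Since $I\in\mathcal W$, we have $\mathcal Y+\mathcal W=\mathbb S^r$. The negative semidefinite matrices with kernel of dimension $p$ form a manifold $\mathcal M_p$ of codimension $p(p+1)/2$. These manifolds cover $\mathcal Y$ for $p=1,\dots,r$. So for some $p$,

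$$\dim(\mathcal Y\cap\mathcal M_p)+\dim\mathcal W\ge\dim\mathbb S^r. \tag{12}$$

Take $Y\in\mathcal Y\cap\mathcal M_p$ with kernel $E$, and let $W_E$ denote the compression of $W$ to $E$. By (6) and (11),

$$\lambda_1(W)=\lambda_1(W_E)\qquad\text{for all } W\in\mathcal W. \tag{13}$$

Applied to $\pm W$, this shows that compression is injective on $\mathcal W$. Hence $\dim\mathcal W\le p(p+1)/2$. By (12) equality holds, and $\mathcal Y\cap\mathcal M_p$ contains a relatively open subset of $\mathcal M_p$. In particular $p\ge2$. Conjugation by orthogonal matrices near $I$ shows that the kernels $E$ which occur include an open set of $p$-dimensional subspaces.

For each such $E$, compression maps $\mathcal W$ bijectively onto the symmetric operators on $E$. Given a unit vector $v\in E$, take $W\in\mathcal W$ with $W_E=vv^\top$. Applying (13) to $\pm W$ gives $0\preceq W\preceq I$. Therefore $v^\top Wv=1$ forces $Wv=v$, and $u^\top Wu=0$ forces $Wu=0$ for $u\in E\cap v^\perp$. Thus $WE\subset E$. These matrices $W$ span $\mathcal W$, so $E$ is invariant under all of $\mathcal W$.

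Suppose $p<r$. Every line contained in a member of our open set of subspaces is an intersection of members, and hence invariant. Each $W\in\mathcal W$ then has an open set of eigenvectors and is a multiple of $I$, contrary to the assumption. So $p=r$ and $\mathcal W=\mathbb S^r$. $\square$

**Proposition 5 (One elemental carries the whole eigenvalue).** *Let $r\ge2$, and let $\mathcal A:\mathbb R^n\to\mathbb S^r$ be linear with $\operatorname{range}\mathcal A+\mathbb RI=\mathbb S^r$. Suppose $\psi=\lambda_1\circ\mathcal A$ has a model (3) in which $Z$ has full row rank. Then there are a node $i$, a vector $c$ and linear maps $\ell,P$ with*

$$\lambda_1(X)=\ell(X)+c^\top g_i(PX)\qquad\text{for all } X\in\mathbb S^r. \tag{14}$$

*This $g_i$ has at least $r(r+1)/2-1$ arguments, and it is not conical if $r\ge3$.*

*Proof.* If $b_s^\top g_s$ is linear, substitute the equation for $w_s$ into the objective and delete the last node. The remaining $Z$ still has full row rank. Since $\psi$ is nonlinear, repeating this step ends with a model in which $H=b_s^\top g_s$ is nonlinear.

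Let $\mathcal N=\bigcap_{i<s}\ker Z_i$. By the rank assumption, $Z_s$ maps $\mathcal N$ onto the whole argument space of $g_s$. Adding $u\in\mathcal N$ to $\Delta x$ leaves $w_1,\dots,w_{s-1}$ unchanged and adds $Z_su$ to $w_s$. Hence every coset of $\mathcal N$ contains a point $y$ with $w_s(y)=0$. At such a point,

$$\psi(y+u)-\psi(y)=a^\top u+H(Z_su)=\psi(u)\qquad\text{for all } u\in\mathcal N. \tag{15}$$

Put $\mathcal W=\mathcal A\mathcal N+\mathbb RI$. Since $\psi$ is nonlinear on $\mathcal N$, we have $\mathcal W\ne\mathbb RI$. The matrices $\mathcal Ay$ satisfy (11) by (15), and they meet every coset of $\mathcal W$ by the assumption on $\mathcal A$. Lemma 9 gives $\mathcal W=\mathbb S^r$.

We can therefore write $X=\mathcal Au(X)+\ell_0(X)I$ with linear maps $u:\mathbb S^r\to\mathcal N$ and $\ell_0:\mathbb S^r\to\mathbb R$. Inserting this into (15) yields (14).

For $X\in\ker P$, (14) gives $\lambda_1(X)+\lambda_1(-X)=0$, so $X\in\mathbb RI$. Hence $\operatorname{rank}P\ge\dim\mathbb S^r-1$. Finally, Proposition 1 applied to (14) gives $\kappa(g_i)\ge r-1$, which excludes a conical $g_i$ for $r\ge3$. $\square$

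### Algebraic degree

We say that a semialgebraic function $g:\mathbb R^d\to\mathbb R$ has *degree at most $e$* if $\mathbb R^d$ splits into finitely many semialgebraic pieces with the following property. For each piece there is a polynomial $\pi(w,t)$, of degree at most $e$ in $t$, such that $\pi(w,\cdot)\not\equiv0$ and $\pi(w,g(w))=0$ for all $w$ in the piece.

Every semialgebraic function has finite degree and is analytic on a dense open set [3]. Euclidean norms and their directional derivatives have degree at most two. The next proof is the classical degree argument for towers of fields.

**Proposition 6 (Degree obstruction).** *Suppose $\lambda_1$ on $\mathbb S^r$ has a model in which all components of all $g_i$ are semialgebraic of degree at most $e$. Then every prime $p\le r$ satisfies $p\le e$.*

*Proof.* The substitution $X\mapsto X\oplus\frac1p(\operatorname{tr}X)I_{r-p}$ preserves $\lambda_1$ and gives a model on $\mathbb S^p$. All its intermediate quantities are semialgebraic. So there is an open ball on which they are all analytic and each $w_i$ stays in one piece for every component of $g_i$.

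Work in the field of quotients of analytic functions on this ball. Adjoin the components of $g_1(w_1),g_2(w_2),\dots$ one at a time to the field $\mathbb R(X)$ of rational functions. Each extension has degree at most $e$. The degree of the resulting field therefore has no prime factor above $e$, and this field contains $\lambda_1$.

It remains to show that $\lambda_1$ has degree $p$ over $\mathbb R(X)$. By Gauss's lemma, a proper factorization of $\det(tI-X)$ over $\mathbb R(X)$ would give one into homogeneous polynomials in $(t,X)$ of positive degree. Setting $t=0$ would contradict the irreducibility of the generic symmetric determinant [2, §61]. $\square$

## 5 Localization and main result

Let $A$ be a $C^\infty$ map from a neighborhood of $x_*\in\mathbb R^n$ to $\mathbb S^N$, and let $\varphi(x)=\lambda_1(A(x))$. Denote by $r$ the multiplicity of $\lambda_1(A(x_*))$ and by $Q_*$ an orthonormal basis of its eigenspace. Put

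$$\mathcal A\,\Delta x=Q_*^\top\big(A'(x_*)\Delta x\big)Q_*.$$

The *transversality condition* of eigenvalue optimization [14] reads

$$\operatorname{range}\mathcal A+\mathbb RI=\mathbb S^r. \tag{16}$$

Let $\nu(m)$ be the least switching depth of a normal form of $\varphi$ near $x_*$ in which every elemental is conical or has at most $m$ arguments.

**Proposition 7 (Normal forms of eigenvalue objectives).** *Assume $r\ge2$ and (16).*

**Exact depth:** *With conical elementals alone, the least depth is $r-1$. Moreover $\nu(1)=\nu(2)=r-1$.*

**Tradeoff:** *For every $k\ge1$ and $m_k=k(k+3)/2$,*

$$\nu(m_k)\ge\Big\lceil\frac{r-1}k\Big\rceil\qquad\text{and}\qquad \nu(m_k+2)\le3\Big\lceil\frac{r-1}k\Big\rceil-2. \tag{17}$$

*Hence $\nu(m)=\Theta(1+r/\sqrt m)$ for $m\ge1$, with absolute constants.*

**Kink independence:** *If a normal form satisfies LIKQ at $x_*$, then (14) holds for $g_i=h_i'(z_i(x_*);\cdot)$ with some $i$. This $h_i$ has at least $r(r+1)/2-1$ arguments and, for $r\ge3$, is not conical.*

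**Finite libraries:** *The objective has a Level-2 form near $x_*$ if and only if $r=2$, and then it has one that satisfies LIKQ. For every finite set of semialgebraic elementals there is an $r_0$ such that, for $r\ge r_0$, no normal form of $\varphi$ near $x_*$ uses only these elementals and Euclidean norms.*

*Proof.* We first pass between normal forms and models. By Lemma 5, $\varphi=\lambda_1\circ\hat A$ near $x_*$, where $\hat A$ is smooth with values in $\mathbb S^r$ and $\hat A'(x_*)=\mathcal A$. So every model of $\lambda_1$ on $\mathbb S^r$ gives a normal form of $\varphi$ with the same elementals and depth.

Conversely, a normal form gives the model (3) of $\varphi'(x_*;\cdot)=\lambda_1\circ\mathcal A$. By (16) there are linear maps $u$ and $\ell$ with $X=\mathcal Au(X)+\ell(X)I$. Then

$$\lambda_1(X)=\varphi'(x_*;u(X))+\ell(X)$$

is a model on $\mathbb S^r$ with the elementals $h_i'(z_i(x_*);\cdot)$ and the same graph.

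If each $h_i$ is conical or has at most $m_k$ arguments, every node of this model has charge at most $k$. Proposition 1 gives the lower bound in (17). For $k=1$ it is attained by Proposition 3. The upper bound in (17) is Proposition 4.

For $m\ge4$ let $k$ be maximal with $m_k+2\le m$. Then $m\le m_{k+2}$ and $k=\Theta(\sqrt m)$, so (17) gives the stated order. For $m\le3$ we have $(r-1)/2\le\nu(m)\le r-1$.

The assertion on kink independence is Proposition 5, applied after elimination of the inactive nodes.

For $r\ge3$, Proposition 6 with $e=2$ and $p=3$ excludes a Level-2 form. For $r=2$,

$$\varphi=\tfrac12(\hat A_{11}+\hat A_{22})+\big\|\big(\tfrac12(\hat A_{11}-\hat A_{22}),\ \hat A_{12}\big)\big\|$$

is a Level-2 form, and its LIKQ is exactly (16).

Finally, for a semialgebraic elemental $h$ the map $(z,w)\mapsto h'(z;w)$ is semialgebraic. The degrees of the components of $h'(z;\cdot)$ are therefore bounded independently of $z$. Let $e\ge2$ be a common bound for the finite library. By Proposition 6 we may take for $r_0$ any prime above $e$. $\square$

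### Application to the test functions

The functions (1) satisfy (16) at their minimizer. The function $\varphi_2$ is a single Euclidean norm, and Lemma 1 applies to it directly.

The function $\varphi_3$ of five variables has no Level-2 form near its minimizer. It has a conical form of depth two, but none of depth one and none with LIKQ.

For $\varphi_{101}$ the least conical depth is $100$. After admitting every elemental with up to $m_{10}=65$ arguments, one still needs depth at least $10$. LIKQ requires an elemental with at least $5150$ arguments. By contrast, the restriction of $\varphi_{101}$ to diagonal matrices has an abs-normal form of depth seven with LIKQ, and one of depth two by [6].

## 6 Summary and Outlook

Under LIKQ, the first order test of [10] extends to arbitrary elementals and treats them one at a time. At a transversal eigenvalue of multiplicity $r\ge3$ this brings no reduction, because one of the elementals must contain the full eigenvalue function of order $r$. An extension of the theory to Level 2 reaches transversal double eigenvalues and stops there. If LIKQ is dropped, a decomposition into conical elementals exists and its least depth is $r-1$. Admitting all elementals with $m$ arguments lowers this only to order $1+r/\sqrt m$.

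These results concern exact representations and do not restrict approximation or iteration. The constructions of Section 3 serve to show that the lower bounds are sharp, exactly for conical elementals and up to a constant otherwise. They use many specially designed elementals and are not meant as numerical methods.

Three questions remain open. The first is the exact value of $\nu(m)$, where our bounds differ asymptotically by a factor of three. The second is the least number of conical elementals needed at depth $r-1$. The third is whether semialgebraic elementals with a fixed number of arguments suffice for all $r$ when conical maps of many variables are excluded. This last question resembles the algebraic form of Hilbert's thirteenth problem. By Proposition 7, any such library would have to be infinite, and the depth would grow at least linearly in $r$.
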